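# Guaranteed performance regions for hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Keywords:** hidden Markov models, stochastic games, approachability, partial monitoring

## Abstract

A user of a shared system often sees neither its state nor the actions of the other users. Can he still steer his time-average performance vector to a desired set? We study a finite controlled Markov model in which the user receives only signals, while his opponent observes the entire past. For closed convex sets we give necessary and sufficient conditions, with no assumption on the transitions or the signals. In particular, such a set is approachable, uniformly over the opponent's strategies, as soon as it can be approached almost surely against each of them separately. For general closed sets we give a sufficient condition of Blackwell type. We prove it necessary for irreducible models whose hidden component satisfies a mixing condition on supports. Even in that class, approachability of a single point is undecidable.

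## 1. Introduction

Suppose you share a computer system with other users and want your average response times to lie in an acceptable region. You do not see the internal queues, or what the others submit. You see noisy indications, which may not even determine your own performance. Which regions can you guarantee in the worst case?

We model the system as a controlled Markov chain with signals and merge the other users into one fully informed opponent. The question then belongs to Blackwell's theory of approachability [BL3]. For repeated matrix games, Blackwell gave a geometric sufficient condition and characterized the approachable convex sets. Hou [HO8] and Spinat [SP20] showed that every closed approachable set contains a set satisfying his condition.

Shimkin and Shwartz [SS18] extended Blackwell's two results to irreducible stochastic games with observed states and actions; see also [SS19]. Subsequent work went in two directions.

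The first concerns the dynamics. Mannor and Shimkin [MS12] weakened the recurrence assumption, Milman [MI13] gave conditions in terms of the values of scalar stochastic games, and Flesch, Laraki and Perchet [FL7] treated quitting games. The state is observed in all of these.

The second concerns information. For repeated games with partial monitoring, Perchet [PE15] characterized approachable convex sets, Mannor, Perchet and Stoltz [MP11] gave a primal condition, and Perchet and Quincampoix [PQ16] characterized general sets. These games have a single state. Hidden Markov states have been studied mainly with scalar payoffs, for example in [RE17] and [CL6].

The purpose of this paper is to extend both theorems of [SS18] to a state that is hidden and controlled by both players. Their strategy is updated at returns to a fixed state, using the current average payoff. Here the user may know neither. We prove three results.

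* A Blackwell-type condition is sufficient in every finite model with signals. It is necessary under irreducibility and a mixing condition that holds automatically when the state is observed (Theorem 1).
* Approachable closed convex sets are characterized in every finite model with signals, without irreducibility or mixing (Theorem 2). This contains the convex characterizations of [SS18] and [PE15].
* Even with irreducibility and mixing, no algorithmically checkable condition can replace ours (Theorem 3).

Several ideas are borrowed. Non-revealing strategies come from Aumann and Maschler [AM1] and Kohlberg [KO10]. A limiting non-revealing value for uncontrolled chains appears in Renault [RE17]. The lifting to support functions is used in [MP11], and sets of possible states are a standard tool in games with signals [BG2]. Proposition 4.1 is a relative of the theorem on easy initial states of Tijs and Vrieze [TV22]. Theorem 3 uses an amplification device of Blondel and Tsitsiklis [BT5].

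Section 2 describes the model and Section 3 states the results. Sections 4 and 5 contain the proofs, and Section 6 discusses the limits of the results.

## 2. The Model

The game between P1 (the user) and P2 is specified by:

(i) a finite state space $S$ and a known initial state $z$;

(ii) finite action sets $I,J$ and a finite signal set $Y$;

(iii) a payoff function $A:S\times I\times J\to\mathbb B$, where $\mathbb B$ is the closed Euclidean unit ball of $\mathbb R^m$;

(iv) transition probabilities $p(s',y\mid s,i,j)$.

At stage $t=0,1,\dots$:

(v) the players simultaneously choose $i_t$ and $j_t$, and the payoff is $A(s_t,i_t,j_t)$;

(vi) the pair $(s_{t+1},y_t)$ is drawn from $p(\cdot\mid s_t,i_t,j_t)$;

(vii) P1 is told only $y_t$, while P2 is told everything.

The model of [SS18] is the case $y_t=(j_t,s_{t+1})$.

Write $\mathbf P(X)$ for the probability measures on $X$. P1's *record* is $w_t=(i_0,y_0,\dots,i_{t-1},y_{t-1})$. A strategy $\sigma$ of P1 assigns a mixed action to each record. We write $\sigma(w)$ for the product of the probabilities it gives to the actions in $w$, and $\sigma^w$ for its continuation after $w$. A strategy $\gamma$ of P2 assigns a mixed action to each full history. By perfect recall, P2 may equivalently use private randomization. The law of the play from $s$ is $P^s_{\sigma,\gamma}$.

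For $K\subset S$, let
$$K\cdot(i,y)=\{s':p(s',y\mid s,i,j)>0\text{ for some }s\in K,\ j\in J\},$$
and define $K\cdot w$ by iteration.

The following assumptions are in force **only where stated**.

**Assumption A** (as in [SS18]). Every pair of maps $S\to\mathbf P(I)$, $S\to\mathbf P(J)$ induces an irreducible chain on $S$.

**Assumption B.** There are a partition of $S$ into *cells* and an integer $L\ge1$ such that:

(B1) the signal $y$ determines the cell of the new state;

(B2) for each cell $K$ and each record $v$ of length $L$, the set $\{s\}\cdot v$ is the same for all $s\in K$, and is either empty or a cell.

Condition (B2) is a uniform variant of Kaijser's subrectangularity condition [KA9]. Assumption B holds with singleton cells whenever the signal reveals the new state. It also holds, with the single cell $S$, if Assumption A holds, $s'=s$ always has positive probability, and every transition can emit every signal. In that case $K\cdot(i,y)$ strictly contains $K$ whenever $\varnothing\ne K\ne S$.

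## 3. Approachability: Definitions and Main Results

Let $\bar\alpha_t=t^{-1}\sum_{k<t}A(s_k,i_k,j_k)$, and let $d$ be Euclidean distance.

**Definition.** A closed set $Q$ is *approachable* if there is a strategy $\sigma$ such that, for every $\varepsilon>0$, some $t_0$ satisfies
$$P^z_{\sigma,\gamma}\Big\{\sup_{t\ge t_0}d(Q,\bar\alpha_t)>\varepsilon\Big\}<\varepsilon\quad\text{for all }\gamma .\tag{3.1}$$

This is the definition of [SS18]. Only $Q\cap\mathbb B$ matters, so we take $Q$ nonempty and compact.

**Frames.** P1 may have to avoid certain actions, depending on what he knows. A *frame* consists of:

* a collection of nonempty subsets of $S$, with a distinguished member $K_0\ni z$;
* a nonempty set $I(K)\subset I$ for each member $K$;
* a member $K[i,y]\supset K\cdot(i,y)$ for each member $K$, each $i\in I(K)$ and each $y$.

Starting from a member $K$, P1 updates the current member by this rule. A record or strategy is *admissible from $K$* if its actions always lie in the action set of the current member. If the state starts in $K$, it then always lies in the current member.

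There are finitely many frames. Under Assumption B the cells, with all actions allowed, form the *cell frame*. Fix a frame for the next definitions.

**The non-revealing value.** A *scenario from $K$* is a pair $\tau=(\pi,\gamma)$, where $\pi\in\mathbf P(K)$ is an initial law. Put $R_n(\sigma,\tau)=E_{\sigma,\tau}\bar\alpha_n$. Write $\tau\sim_n\tau'$ if $w_n$ has the same law under both scenarios for every admissible $\sigma$. The mean payoffs that P1 cannot tell apart form the set
$$\mathcal R_n(\sigma,\tau)=\{R_n(\sigma,\tau'):\tau'\sim_n\tau\}.$$

Let $\Lambda$ be the unit sphere, and let $h_C(\lambda)=\sup_{x\in C}\langle\lambda,x\rangle$. For a finite nonnegative measure $\rho$ on $\Lambda$, define
$$u_n(\rho)=\max_K\ \inf_\sigma\ \sup_\tau\int h_{\mathcal R_n(\sigma,\tau)}\,d\rho,\qquad u(\rho)=\inf_{n\ge1}u_n(\rho).\tag{3.2}$$
Here $\sigma$ is admissible from $K$ and $\tau$ is a scenario from $K$. Proposition 4.1 shows that $u=\lim u_n$.

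**B-families.** Let $d\lambda$ be the uniform probability on $\Lambda$, and $\|\cdot\|$ the norm of $L^2(d\lambda)$. A function $f$ on $\Lambda$ will serve as an upper estimate of $\lambda\mapsto\langle\lambda,\bar\alpha_t\rangle$.

Let $\mathcal C$ be a nonempty family of nonempty compact convex sets, compact in the Hausdorff metric. We call it a *B-family* if, for every $f\in L^2$, some minimizer $C\in\mathcal C$ of $\|(f-h_C)_+\|$ satisfies
$$u(\rho)\le\int h_C\,d\rho,\qquad\text{where }d\rho=(f-h_C)_+\,d\lambda.\tag{3.3}$$

### Theorem 1

*(a) In any model of Section 2, $Q$ is approachable if, for some frame, there is a B-family of subsets of $Q$.*

*(b) Under Assumptions A and B, $Q$ is approachable if and only if there is a B-family of subsets of $Q$ for the cell frame.*

The condition simplifies when payoffs are *estimable*, meaning that some function $\hat A$ satisfies
$$\sum_{s',y}p(s',y\mid s,i,j)\hat A(i,y)=A(s,i,j)\quad\text{for all }s,i,j.$$
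This holds when the signal includes the payoff. Let
$$H(\nu)=\lim_n\max_K\inf_\sigma\sup_\tau\langle\nu,R_n(\sigma,\tau)\rangle$$
be the worst-case scalar value, so that $H(\lambda)=u(\delta_\lambda)$ for $\lambda\in\Lambda$.

### Corollary

*Suppose payoffs are estimable. Then $Q$ is approachable if, for some frame, it contains a nonempty compact set $Q'$ such that every $\alpha\notin Q'$ has a closest point $x\in Q'$ with*
$$H(\alpha-x)\le\langle\alpha-x,x\rangle.\tag{3.4}$$
*Under Assumptions A and B this condition, with the cell frame, is also necessary.*

In the model of [SS18], the payoff can be appended to the signal without changing P1's information. The separating stationary strategy required in their Theorem 1 then gives (3.4). The Corollary extends that theorem to hidden states and supplies a converse.

**Stationary masks.** For convex sets we need a substitute for P2's stationary strategies. Given $N\ge1$, a *position* is a tuple $\xi=(K,\pi_1,\dots,\pi_N)$, with $K$ in the frame and $\pi_a\in\mathbf P(K)$. A *move* at $\xi$ is a tuple $g=(g_1,\dots,g_N)$ in which $g_a\in\mathbf P(K\times J)$ has marginal $\pi_a$, and
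$$q_g(y\mid i)=\sum_{s,j,s'}g_a(s,j)\,p(s',y\mid s,i,j)$$
does not depend on $a$, for all $i\in I(K)$ and $y$. Some positions may have no move. When $q_g(y\mid i)>0$, the next position $\xi[g,i,y]$ consists of $K[i,y]$ and the laws
$$\pi_a'(s')=\frac{1}{q_g(y\mid i)}\sum_{s,j}g_a(s,j)\,p(s',y\mid s,i,j).$$

A *stationary mask* is an initial position together with a choice of move $g(\xi)$ at every position that can then be reached. It defines scenarios $\tau_1,\dots,\tau_N$. In $\tau_a$ the initial law is $\pi_a$, and P2 computes the position $\xi_t$ from the record and plays $g_a(\xi_t)(\cdot\mid s_t)$.

By induction on $t$, for every admissible $\sigma$,
$$\begin{gathered}\text{the law of }w_t\text{ under }\tau_a\text{ does not depend on }a,\\ \text{and the conditional law of }(s_t,j_t)\text{ given }w_t\text{ is }g_a(\xi_t).\end{gathered}\tag{3.5}$$

### Theorem 2

*In any model of Section 2, the following are equivalent for a nonempty compact convex set $Q$.*

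*(a) $Q$ is approachable.*

*(b) For every $\gamma$ there is a $\sigma$ such that $d(Q,\bar\alpha_t)\to0$, $P^z_{\sigma,\gamma}$-a.s.*

*(c) For some frame, every stationary mask satisfies*
$$\inf_{n\ge1}\ \inf_{\sigma\text{ admissible}}\ \max_a\ d\big(Q,R_n(\sigma,\tau_a)\big)=0.\tag{3.6}$$

*(d) For some frame, $u(\rho)\le\int h_Q\,d\rho$ for all $\rho\in\mathbf P(\Lambda)$.*

*If the signal reveals the new state, frames of singletons suffice in (c) and (d).*

In (b), P1 knows $\gamma$ and no rate is required. In (a), one strategy works against all $\gamma$ at a common rate.

For a frame of singletons, a position is just a state. A mask then consists of an initial state and ordinary stationary strategies with the same signal laws. If actions are observed too, these strategies coincide at all reachable states, and (3.6) tests a single stationary strategy, as in Theorem 2(a) of [SS18]. With one state and arbitrary signals, (c) reduces to the condition of [PE15].

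Those two earlier conditions are finite-dimensional. With hidden states no checkable condition exists.

### Theorem 3

*Consider models with rational data and $m=1$ that satisfy Assumptions A and B. No algorithm distinguishes the following cases, even when one of them is promised to hold.*

*(a) The set $\{0\}$ is approachable.*

*(b) Some $\gamma$ satisfies $E^z_{\sigma,\gamma}|\bar\alpha_n|\ge1/4$ for all $\sigma$ and all $n\ge1$.*

## 4. Preparatory Results

Fix a frame. For given $n$ and $K$ we use the sequence form [ST21]: a strategy or scenario is represented by the products of its own probabilities along histories. Admissible strategies and scenarios then range over polytopes, and the law of the first $n$ stages is bilinear. In particular,
$$P_{\sigma,\tau}(w_n=w)=\sigma(w)\,q_\tau(w),$$
where the vector $q_\tau$, indexed by admissible records of length $n$, is linear in $\tau$. Thus $\tau\sim_n\tau'$ means $q_\tau=q_{\tau'}$.

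Give $\mathbf P(\Lambda)$ the Kantorovich metric, the supremum of $\int h\,d(\rho-\rho')$ over 1-Lipschitz $h$. It is compact, and finitely supported measures are dense. Support functions of subsets of $\mathbb B$ are 1-Lipschitz, so $u_n$ and $u$ are 1-Lipschitz on $\mathbf P(\Lambda)$. They are also positively homogeneous in $\rho$.

The first proposition says that one stationary mask secures $u$ at every horizon.

### Proposition 4.1

*(a) $u_n\to u$ uniformly on $\mathbf P(\Lambda)$.*

*(b) For each $\rho=\sum_{a=1}^N\rho_a\delta_{\lambda_a}\in\mathbf P(\Lambda)$ there is a stationary mask such that*
$$\sum_a\rho_a\langle\lambda_a,R_n(\sigma,\tau_a)\rangle\ge u(\rho)\quad\text{for all }n\text{ and all admissible }\sigma.\tag{4.1}$$

**Proof:** Fix such a $\rho$, and put
$$c(g,i)=\sum_{a,s,j}\rho_a\,g_a(s,j)\langle\lambda_a,A(s,i,j)\rangle .$$
For a function $V$ on positions, bounded above and possibly taking the value $-\infty$, define
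$$\Psi V(\xi)=\sup_g\ \min_{i\in I(K)}\Big[c(g,i)+\sum_yq_g(y\mid i)\,V(\xi[g,i,y])\Big].$$
Terms with $q_g=0$ are zero, and $\sup\varnothing=-\infty$.

The operator $\Psi$ is monotone and commutes with adding constants. If $V$ is upper semicontinuous (u.s.c.), so is each term of the sum as a function of $(\xi,g)$. At points where $q_g=0$ this uses the upper bound on $V$. The pairs $(\xi,g)$ form a compact set. Hence $\Psi V$ is u.s.c., and the supremum is attained whenever a move exists.

Let $b_n=\sup\Psi^n0$. A position with equal components has moves with equal components, which lead to positions of the same kind. Thus $|b_n|\le n$. Also $b_{n+k}\le b_n+b_k$, so $b_n/n\to\chi:=\inf_n b_n/n$.

(i) *Upper bound.* Let $\Phi$ denote the left side of (4.1). By the minimax theorem on polytopes,
$$u_n(\rho)=\max_K\ \max_{\tau_1\sim_n\cdots\sim_n\tau_N}\ \min_\sigma\Phi .$$
Fix $K$ and such a tuple. At each possible admissible record $w$ of length $t<n$, the conditional laws of $(s_t,j_t)$ under the $\tau_a$ do not depend on $\sigma$. By indistinguishability they form a move $g^w$ at the position $\xi^w$ given by their marginals. Bayes' rule gives $\xi^{(w,i,y)}=\xi^w[g^w,i,y]$. Choosing minimizing actions by backward induction, P1 obtains $n\Phi\le\Psi^n0(\xi^\varnothing)$. Therefore
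$$u_n(\rho)\le b_n/n.\tag{4.2}$$

(ii) *The initial position.* Put $\tilde\Psi=\Psi-\chi$ and $\beta_k=b_k-k\chi\ge0$. Define a decreasing sequence of u.s.c. functions by
$$W_0=0,\qquad W_{n+1}=\min(0,\tilde\Psi W_n).$$
We claim that
$$\tilde\Psi^k0\le W_n+\max_{k-n\le l\le k}\beta_l\qquad(k\ge n).$$
This is clear for $n=0$. To pass to $n+1$, apply $\tilde\Psi$ to the inequality for $(n,k-1)$ and combine the result with $\tilde\Psi^k0\le\beta_k$.

Suppose $\sup W_n\le-\eta<0$ for some $n$. The claim then gives $\beta_k\le-\eta+\max_{k-n\le l<k}\beta_l$ for all $k\ge n$. This forces $\beta_k\to-\infty$, a contradiction. So the nested compact sets $\{W_n\ge0\}$ are nonempty. Choose $\xi_0$ in their intersection and let $W=\lim W_n$. Then $W\le0$ and $W(\xi_0)=0$.

(iii) *The moves.* Suppose $W(\xi)>-\infty$, and consider the moves $g$ at $\xi$ such that
$$c(g,i)-\chi+\sum_yq_g(y\mid i)\,W_n(\xi[g,i,y])\ge W(\xi)\quad\text{for all }i\in I(K).$$
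They form a compact set, nonempty because $\tilde\Psi W_n\ge W$. These sets decrease with $n$. Choose $g(\xi)$ in their intersection.

The inequality then holds with $W$ in place of $W_n$. In particular $W$ is finite at every successor, so we have defined a stationary mask starting at $\xi_0$. Summing along the play and using (3.5),
$$n\Phi-n\chi\ge W(\xi_0)-E\,W(\xi_n)\ge0$$
for every $n$ and every admissible $\sigma$.

With (4.2) this gives $\chi\le u_n(\rho)\le b_n/n$. Hence $u(\rho)=\lim u_n(\rho)=\chi$, proving (b). Part (a) follows from density, compactness and the common Lipschitz bound. □

The next proposition gives P1 an upper estimate of his payoff that he can compute from his record.

### Proposition 4.2

*For each $\varepsilon\in(0,1)$ there are $n$ and $M\ge1$ with the following property. For every member $K$ and every $\rho\in\mathbf P(\Lambda)$, there are an admissible $\sigma$ and Borel functions $F_w:\Lambda\to[-M,M]$ such that every scenario $\tau$ from $K$ satisfies*
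$$E_{\sigma,\tau}\int F_{w_n}\,d\rho\le u(\rho),\tag{4.3}$$
$$E_{\sigma,\tau}F_{w_n}(\lambda)\ge\langle\lambda,R_n(\sigma,\tau)\rangle-6\varepsilon\qquad(\lambda\in\Lambda).\tag{4.4}$$

**Proof:** Choose $n$ with $u_n\le u+\varepsilon$ on $\mathbf P(\Lambda)$. Partition $\Lambda$ into Borel sets $\Lambda_1,\dots,\Lambda_N$ of diameter at most $\varepsilon$, and pick $\lambda_a\in\Lambda_a$. For a probability vector $r$, put $\rho^r=\sum_ar_a\delta_{\lambda_a}$.

Fix $K$ and $r$, and let $\sigma_0$ attain the infimum in (3.2) for $\rho^r$. Consider the linear program in $(\tau,(\tau_a))$, with $a$ restricted to $r_a>0$:
$$\text{maximize }\sum_ar_a\langle\lambda_a,R_n(\sigma_0,\tau_a)\rangle\quad\text{subject to }q_{\tau_a}=q_\tau\text{ for all }a.$$
Its value is at most $u_n(\rho^r)$. Linear programming duality gives multipliers $r_a\varphi_a$ such that, for *all* scenarios $\tau,\tau_a$,
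$$\sum_ar_a\big[\langle\lambda_a,R_n(\sigma_0,\tau_a)\rangle-\varphi_a\cdot q_{\tau_a}+\varphi_a\cdot q_\tau\big]\le u_n(\rho^r).$$
Set $c_a=\max_\tau[\langle\lambda_a,R_n(\sigma_0,\tau)\rangle-\varphi_a\cdot q_\tau]$. If $r_a=0$, set instead $\varphi_a=0$ and $c_a=1$. The functions $\ell_a(\tau)=c_a+\varphi_a\cdot q_\tau$ satisfy, for all $\tau$,
$$\ell_a(\tau)\ge\langle\lambda_a,R_n(\sigma_0,\tau)\rangle,\qquad\sum_ar_a\ell_a(\tau)\le u_n(\rho^r).$$

For all $r'$ near $r$, the same functions satisfy $\sum_ar'_a\ell_a\le u_n(\rho^{r'})+\varepsilon$. By compactness, finitely many systems $(\sigma_0,(c_a,\varphi_a)_a)$ serve all $K$ and $r'$.

Given $\rho$, take the system serving $r'_a=\rho(\Lambda_a)$. Since $\rho^{r'}$ is within $\varepsilon$ of $\rho$, we have $\sum_ar'_a\ell_a\le u(\rho)+3\varepsilon$. Let $\sigma_1$ play uniformly among the allowed actions, and put $\sigma=(1-\varepsilon)\sigma_0+\varepsilon\sigma_1$ in sequence form. For admissible $w$ define
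$$F_w(\lambda)=c_a+\frac{\varphi_a(w)}{\sigma(w)}-3\varepsilon\qquad(\lambda\in\Lambda_a).$$
Then $E_{\sigma,\tau}F_{w_n}(\lambda)=\ell_a(\tau)-3\varepsilon$, which gives (4.3). It also gives (4.4), because $|\lambda-\lambda_a|\le\varepsilon$ and $|R_n(\sigma,\tau)-R_n(\sigma_0,\tau)|\le2\varepsilon$. Only finitely many systems are used, so a common bound $M$ exists. □

### Proposition 4.3

*Let $X_k\ge0$ be adapted, with $X_0=0$ and $E(X_k\mid\mathcal F_{k-1})\le X_{k-1}+c\sqrt k$. Then for $k\ge1$ and $\eta>0$,*
$$P\Big\{\sup_{l\ge k}X_l/l^2\ge\eta\Big\}\le\frac{3c}{\eta\sqrt k}.$$

**Proof:** The sequence $X_k/k^2+c\sum_{l>k}l^{-3/2}$ is a nonnegative supermartingale whose $k$th term has mean at most $3c/\sqrt k$. Apply the maximal inequality. □

The last tool lets P2 reset the hidden state at a bounded cost in probability. Let $\kappa$ be the smallest positive value of $p$, divided by $|J|$.

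Fix times $k_1<\dots<k_r$, at least $L$ apart. A *jumping strategy* of P2 may, at each of these times, replace the state by any state of the same cell, without informing P1. Call the intervals $[k_l,k_l+L)$ *windows*. The *reduced play* consists of P1's whole record, the pairs $(s_t,j_t)$ outside the windows, and the state just before each jump.

### Proposition 4.4

*Suppose Assumption B holds. Given an initial law, a strategy $\sigma$ and a jumping strategy, let $\tilde P$ be the resulting law. There is an ordinary strategy $\gamma$ whose law $P$, with the same initial law and the same $\sigma$, satisfies*
$$\tilde P(G)\le\kappa^{-rL}P(G)$$
*for every event $G$ determined by the reduced play.*

**Proof:** Inside the windows, let $\gamma$ play uniformly. Outside them, let it play the $\tilde P$-conditional law of $j_t$ given the reduced past. The action $i_t$ is drawn independently given the record. Hence each step outside the windows has the same conditional law, given the reduced past, under both measures.

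Consider a window entered with record $w$ and state $s$ in cell $K$. Its contribution to the reduced play is a record $v$ of length $L$ and a final state $s'$. Under $\tilde P$ this pair has conditional probability at most $\sigma^w(v)$, and probability zero unless $s'\in K\cdot v$. By (B2), $K\cdot v=\{s\}\cdot v$. For $s'$ in this set, the conditional probability under $P$ is at least $\sigma^w(v)\kappa^L$.

Multiplying gives the inequality on cylinder sets. It extends to all $G$ by the monotone class theorem. □

## 5. Proofs of the Main Results

### Proof of Theorem 1(a)

Let $\mathcal C$ be the B-family. Below, $c$ denotes constants independent of $\gamma$ and $k$.

(i) *The strategy.* Let $\varepsilon_k$ decrease to zero so slowly that the corresponding constants of Proposition 4.2 satisfy $n_kM_k\le ck^{1/4}$. Block $k$ has length $n_k$ and ends at $T_k=n_1+\dots+n_k\ge k$. It will produce an estimate $F_k$. Put $T_0=0$, $f_0=0$ and
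$$f_k=\frac1{T_k}\sum_{l\le k}n_lF_l .$$

At time $T_k$, P1 chooses a minimizer $C_k$ and the measure $\rho_k$ satisfying (3.3) for $f_k$. He applies Proposition 4.2 with accuracy $\varepsilon_{k+1}$, the current member of the frame, and the normalization of $\rho_k$. If $\rho_k=0$, he uses any probability measure. He plays the resulting strategy in block $k+1$, and takes for $F_{k+1}$ the function attached to that block's record.

Fix $\gamma$, and let $\mathcal F_k$ be generated by the full history up to $T_k$. Given $\mathcal F_k$, P2's continuation is a scenario from the current member. Thus (4.3) and (4.4) hold conditionally.

(ii) *The estimates approach $\mathcal C$.* Put $X_k=T_k^2\|(f_k-h_{C_k})_+\|^2$. We use the elementary inequality
$$(a+b)_+\le|a_++b|.\tag{5.1}$$
Comparing $C_{k+1}$ with $C_k$ gives
$$X_{k+1}\le X_k+2T_kn_{k+1}\int(F_{k+1}-h_{C_k})\,d\rho_k+n_{k+1}^2\|F_{k+1}-h_{C_k}\|^2 .$$
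The middle term has nonpositive conditional mean, by (4.3) and (3.3). The last is at most $c\sqrt{k+1}$. By Proposition 4.3, $\|(f_k-h_{C_k})_+\|\to0$ a.s., uniformly in $\gamma$ in the sense of (3.1).

(iii) *The estimates dominate the payoffs.* Let $\Delta_l$ be the total payoff in block $l$, and put $D_l(\lambda)=\langle\lambda,\Delta_l\rangle-n_lF_l(\lambda)$. By (4.4), $E(D_l\mid\mathcal F_{l-1})\le6\varepsilon_ln_l$ pointwise on $\Lambda$. The $L^2$-valued martingale
$$Z_k=\sum_{l\le k}\big[D_l-E(D_l\mid\mathcal F_{l-1})\big]$$
satisfies $E(\|Z_k\|^2\mid\mathcal F_{k-1})\le\|Z_{k-1}\|^2+c\sqrt k$. Hence $\|Z_k\|/T_k\to0$ a.s., uniformly in $\gamma$.

Let $\psi_k=(\langle\cdot,\bar\alpha_{T_k}\rangle-h_{C_k})_+$. Then
$$\|\psi_k\|\le\|(f_k-h_{C_k})_+\|+\frac{\|Z_k\|}{T_k}+\frac6{T_k}\sum_{l\le k}\varepsilon_ln_l ,$$
so $\|\psi_k\|\to0$ in the same uniform sense.

The $\psi_k$ have a common Lipschitz constant. If $\max\psi_k\ge\eta$, then $\psi_k\ge\eta/2$ on a cap whose measure is bounded below in terms of $\eta$. Therefore
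$$d(Q,\bar\alpha_{T_k})\le d(C_k,\bar\alpha_{T_k})=\max\psi_k\to0$$
a.s., uniformly in $\gamma$. Within block $k+1$ the average moves by at most $2n_{k+1}/T_k$, which tends to zero. This proves (3.1). □

### Proof of Theorem 2

Clearly (a) implies (b). Theorem 1(a) with $\mathcal C=\{Q\}$ shows that (d) implies (a).

Assume (c). For finitely supported $\rho$, the mask of Proposition 4.1 gives
$$u(\rho)\le\int h_Q\,d\rho+\max_ad\big(Q,R_n(\sigma,\tau_a)\big)$$
for all $n$ and all admissible $\sigma$. Now (3.6) and continuity give (d).

It remains to show that (b) implies (c). Suppose every frame has a mask violating (3.6), and select one for each frame. These masks involve finitely many strategies of P2. Extend each arbitrarily to all histories.

Define $\gamma^*$ as follows. P2 privately draws a time $t\ge0$ and one of these strategies, giving every pair positive probability. He plays uniformly before $t$. From $t$ on he follows the drawn strategy as though the game had just begun.

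By (b), some $\sigma$ gives almost sure convergence to $Q$ against $\gamma^*$. We build a frame from $\sigma$.

* Its members are the nonempty sets $\{z\}\cdot w$ with $\sigma(w)>0$, and $K_0=\{z\}$.
* $I(K)$ consists of the actions that $\sigma$ uses with positive probability after some such $w$ with $\{z\}\cdot w=K$.
* $K[i,y]=K\cdot(i,y)$ if this set is nonempty, and $K[i,y]=K_0$ otherwise.

The mask selected for this frame starts at a member $K=\{z\}\cdot w$ with $\sigma(w)>0$. The continuation $\sigma^w$ is admissible from $K$, after a change on records that cannot occur from $K$.

Fix $s\in K$ and a scenario $\tau_a$ of this mask. Under $(\sigma,\gamma^*)$ the following event has positive probability: P2 draws the time $|w|$ and the strategy of $\tau_a$, and at that time the record is $w$ and the state is $s$. A finite prefix does not affect convergence of averages. Hence $d(Q,\bar\alpha_n)\to0$ a.s. under $(\sigma^w,\tau_a)$. By convexity and bounded convergence,
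$$d\big(Q,R_n(\sigma^w,\tau_a)\big)\le E_{\sigma^w,\tau_a}\,d(Q,\bar\alpha_n)\to0$$
for every $a$. This contradicts the choice of the mask.

If the signal reveals the new state, the frame just built consists of singletons. The same argument can then be run over those frames alone. □

### Proof of Theorem 1(b)

Only necessity remains. Suppose $Q$ is approachable, and use the cell frame. We shall collect the convex sets of past averages from which a single strategy keeps the average near $Q$.

For $x\in\mathbb B$ and an integer $t\ge1$, define the event
$$G(x,t,\varepsilon)=\Big\{\sup_{n\ge0}d\Big(Q,\frac{tx+n\bar\alpha_n}{t+n}\Big)>\varepsilon\Big\},$$
where $n\bar\alpha_n=0$ for $n=0$. Say that $\sigma$ *$(\varepsilon,t)$-protects $C$ from the cell $K$* if
$$P^s_{\sigma,\gamma}\big(G(x,t,\varepsilon)\big)\le\varepsilon\quad\text{for all }x\in C,\ s\in K\text{ and }\gamma.$$
Let $\mathcal C^*$ consist of the nonempty compact convex $C\subset\mathbb B$ that, for every $\varepsilon>0$, are $(\varepsilon,t)$-protected from some cell for some $t\ge1/\varepsilon$.

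A strategy that $(\varepsilon,t)$-protects $C$ also $(\varepsilon+\eta,t)$-protects the points within $\eta$ of $C$. Hence $\mathcal C^*$ contains every Hausdorff limit of convex sets that are $(\varepsilon_k,t_k)$-protected with $\varepsilon_k\to0$ and $t_k\to\infty$. In particular $\mathcal C^*$ is compact. Taking $n=0$ shows that its members lie in $Q$.

Setting the payoffs in $r$ windows to zero changes the averages in $G$ by at most $rL/t$. Proposition 4.4 therefore gives
$$\tilde P\big(G(x,t,\varepsilon+2rL/t)\big)\le\kappa^{-rL}P\big(G(x,t,\varepsilon)\big).\tag{5.2}$$

(i) *$\mathcal C^*$ contains a singleton.* Let $\sigma$ approach $Q$, and fix $\varepsilon>0$. Let P2 play uniformly until time $t$. Call the history bad if $\sigma^{w_t}$ does not $(\varepsilon,t)$-protect $\{\bar\alpha_t\}$ from the current cell. At a bad history, some state of the cell and some strategy witness this failure. Let P2 jump to that state and use that strategy. Proposition 4.4, used as in (5.2), gives
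$$\varepsilon\,\tilde P(\text{bad})\le\kappa^{-L}\sup_\gamma P^z_{\sigma,\gamma}\Big\{\sup_{k\ge t}d(Q,\bar\alpha_k)>\varepsilon-2L/t\Big\}.$$
The right side tends to zero as $t\to\infty$. So for all large $t$, some point is $(\varepsilon,t)$-protected. Let $\varepsilon\to0$ and take a limit point.

(ii) *The cell in the definition of $\mathcal C^*$ can be prescribed.* Fix a cell $K^*$, and put $U_0=K^*$. Obtain $U_{k+1}$ by adding to $U_k$ the states at which, for every $i$, some $j$ gives $U_k$ positive probability. These sets grow until they equal $S$. Otherwise a stationary choice of $i$ would keep the chain outside their union, contrary to Assumption A. Thus uniform play by P2 reaches $K^*$ within $|S|$ stages with probability at least $\kappa^{|S|}$, whatever P1 does.

Let $\sigma$ $(\varepsilon,t)$-protect $C$ from $K$, and fix $s\in K$. Apply the preceding observation after $L$ stages. Since the records of length at most $L+|S|$ are finite in number, there is a record $w$ with
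$$L\le|w|\le L+|S|,\qquad\sigma(w)\ge c_1,\qquad(\{s\}\cdot w)\cap K^*\ne\varnothing,$$
where $c_1>0$ depends only on the model. By Assumption B, $\{s\}\cdot w=K^*$.

Under uniform play, each pair $(w,s')$ with $s'\in K^*$ therefore has probability at least $c_2=c_1\kappa^{L+|S|}$. P2 may continue from there with any $\gamma$. Deleting the first $|w|$ stages changes the averages by at most $2|w|/t$, so
$$P^{s'}_{\sigma^w,\gamma}\big(G(x,t,\varepsilon+2|w|/t)\big)\le\varepsilon/c_2\qquad(x\in C).$$
As $\varepsilon$ is arbitrary and $t\ge1/\varepsilon$, the claim follows.

(iii) *Propagation.* Let $C\in\mathcal C^*$, $\theta\in(0,1)$ and $\rho=\sum_{a=1}^N\rho_a\delta_{\lambda_a}\in\mathbf P(\Lambda)$. We claim that there are $x_1,\dots,x_N\in\mathbb B$ with
$$\sum_a\rho_a\langle\lambda_a,x_a\rangle\ge u(\rho),\qquad(1-\theta)C+\theta\operatorname{conv}\{x_1,\dots,x_N\}\in\mathcal C^*.\tag{5.3}$$

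Take the mask of Proposition 4.1, and let $K^*$ be its initial cell. Fix $\eta\in(0,1)$, an integer $r\ge2/\eta^2$, and a finite $\eta$-net $\mathcal N$ in $C\times\mathbf P(\{1,\dots,N\})$ for the metric $|x-x'|+|\beta-\beta'|_1$.

By (ii), for any $\varepsilon>0$ some $\sigma$ $(\varepsilon,t)$-protects $C$ from $K^*$ with $t\ge1/\varepsilon$. Put
$$\ell=\Big\lceil\frac{\theta t}{(1-\theta)r}\Big\rceil,\qquad n=r\ell .$$
Take $\varepsilon$ so small that
$$\ell\ge L,\quad\varepsilon+\frac{2rL}t\le\eta,\quad\Big|\frac n{t+n}-\theta\Big|\le\eta,\quad|\mathcal N|\,\kappa^{-rL}\,\frac\varepsilon\eta<\frac\eta3 .\tag{5.4}$$

Split the first $n$ stages into $r$ segments of length $\ell$. Let $\mu$ be the common law of $w_n$ under the pairs $(\sigma,\tau_a)$. For $\mu(w)>0$, let $x_{a,k}(w)$ be the conditional mean under $(\sigma,\tau_a)$ of the average payoff in segment $k$, given the first $k\ell$ stages of the record $w$. Put
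$$x_a(w)=\frac1r\sum_{k=1}^rx_{a,k}(w),\qquad\phi(w)=\sum_a\rho_a\langle\lambda_a,x_a(w)\rangle .$$
We have $E_\mu x_a=R_n(\sigma,\tau_a)$, so $E_\mu\phi\ge u(\rho)$ by (4.1). Since $\phi\le1$ and $u(\rho)\ge-1$,
$$\mu\{\phi\ge u(\rho)-\eta\}\ge\eta/3.\tag{5.5}$$

Fix $(x,\beta)\in\mathcal N$. We splice the scenarios into a jumping strategy. P2 draws $a_1,\dots,a_r$ independently from $\beta$. At the start of segment $k$ he computes the mask's position from the record, and draws the state afresh from its component $\pi_{a_k}$. For $k=1$ this is the initial law, and for $k>1$ it is a jump. During the segment he follows component $a_k$ of the mask.

Given the past and $a_k=a$, the segment has the law it has under $(\sigma,\tau_a)$ given only the past record. By (3.5), the law of its record does not depend on $a$. The joint law thus factors as $\mu(w)$ times a product over $k$, whose $k$th factor is
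$$\beta_{a_k}\,P_{\sigma,\tau_{a_k}}(\text{states and actions of segment }k\mid w_{k\ell}).$$
So $w_n$ has law $\mu$. Given $w_n=w$, the segment averages are independent, lie in $\mathbb B$, and have means $\sum_a\beta_ax_{a,k}(w)$. Chebyshev's inequality gives
$$\tilde P\Big(\Big|\bar\alpha_n-\sum_a\beta_ax_a(w)\Big|\le\eta\ \Big|\ w_n=w\Big)\ge1-\frac1{r\eta^2}\ge\frac12.\tag{5.6}$$

Call $w$ bad for $(x,\beta)$ if $\sigma^w$ does not $(2\eta,t+n)$-protect, from the current cell, the point
$$\frac{tx+n\sum_a\beta_ax_a(w)}{t+n}.$$
After a bad $w$, let P2 jump at time $n$ to a witnessing state and use a witnessing strategy. The witnessed failure has conditional probability greater than $2\eta$, whatever the hidden past. Together with the event in (5.6), it implies $G(x,t,\eta)$. There are $r$ jump times, so (5.2) and (5.4) give
$$\eta\,\mu(\text{bad for }(x,\beta))\le\tilde P\big(G(x,t,\eta)\big)\le\kappa^{-rL}\varepsilon .$$

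By (5.4) and (5.5), some $w$ satisfies $\phi(w)\ge u(\rho)-\eta$ and is bad for no element of $\mathcal N$. For this $w$, the strategy $\sigma^w$ $(3\eta,t+n)$-protects
$$\frac{tC+n\operatorname{conv}\{x_1(w),\dots,x_N(w)\}}{t+n}.$$
Let $\eta\to0$ along a sequence for which the points $x_a(w)$ converge. This proves (5.3).

(iv) *$\mathcal C^*$ is a B-family.* Given $f$, let $C\in\mathcal C^*$ be a minimizer and put $d\rho=(f-h_C)_+d\lambda$. We may assume that its mass $|\rho|$ is positive. Choose a finitely supported probability within $\eta$ of $\rho/|\rho|$. Apply (5.3) to it, and let $D=\operatorname{conv}\{x_a\}$. The Lipschitz bounds give
$$u(\rho)\le\int h_D\,d\rho+2\eta|\rho|.$$
The set $(1-\theta)C+\theta D$ lies in $\mathcal C^*$ and has support function $h_C+\theta(h_D-h_C)$. By minimality of $C$ and (5.1),
$$\|(f-h_C)_+\|^2\le\|(f-h_C)_+\|^2-2\theta\int(h_D-h_C)\,d\rho+4\theta^2 .$$
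Hence $u(\rho)\le\int h_C\,d\rho+2\theta+2\eta|\rho|$. Letting $\theta,\eta\to0$ gives (3.3). □

### Proof of the Corollary

With estimable payoffs, $R_n(\sigma,\tau)$ is determined by the law of $w_n$. Each $\mathcal R_n(\sigma,\tau)$ is then a singleton, and $u(\rho)=H(\int\lambda\,d\rho)$.

For sufficiency, take the family of singletons of $Q'$. Given $f$, let $\{x\}$ be a minimizer, let $\rho$ be as in (3.3), and put $\nu=\int\lambda\,d\rho$. Minimality and (5.1) give
$$2\langle\nu,x'-x\rangle\le|x'-x|^2\qquad(x'\in Q').$$
So $x$ is the unique closest point of $Q'$ to $x+\nu/2$. If $\nu\ne0$, (3.4) yields $H(\nu)\le\langle\nu,x\rangle$. This is trivial if $\nu=0$. Thus (3.3) holds and Theorem 1(a) applies.

For necessity, put $Q'=\{x:\{x\}\in\mathcal C^*\}$. This set is compact, and nonempty by step (i). Let $x$ be closest in $Q'$ to $\alpha\notin Q'$. By (5.3) with $N=1$, there is $x_1\in\mathbb B$ with
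$$\langle\alpha-x,x_1\rangle\ge H(\alpha-x),\qquad x+\theta(x_1-x)\in Q'.$$
Since $x$ is closest, $\langle\alpha-x,x_1-x\rangle\le2\theta$. Letting $\theta\to0$ gives (3.4). □

### Proof of Theorem 3

We use the undecidability of emptiness for probabilistic automata [PA14, BC4], in the following form. The input consists of finitely many rational column-stochastic $\ell\times\ell$ matrices $M_e$, a rational probability vector $\pi$, a vector $\varphi\in\{0,1\}^\ell$ and a rational $\theta\in(0,1)$. It is undecidable whether some word satisfies
$$\varphi^{\mathsf T}M_{e_k}\cdots M_{e_1}\pi>\theta.\tag{5.7}$$

Following [BT5], add a letter with matrix $\pi\varphi^{\mathsf T}/\theta$. Call the enlarged alphabet $\mathcal E$, and put $v=\pi/2$. If no word satisfies (5.7), every product of these matrices sends $v$ into $[0,1/2]^\ell$. If some word does, repeating that word followed by the new letter gives an unbounded orbit of $v$.

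(i) *The model.* Add one more letter $\#$, with $M_\#=0$. A state is a pair $(e,x)$ with $e\in\mathcal E\cup\{\#\}$ and $x\in\{\pm1\}^\ell$. The initial letter is $\#$. P1 chooses $i\in\{\pm1\}$, and P2 chooses $(b,o)\in\{\pm1\}\times\{\pm1\}^\ell$. The payoff is $\mathbf 1_{\{e=\#\}}(b-i)/2$.

The new letter $e'$ is drawn independently of everything else. It is $\#$ with probability $1/2$, and otherwise uniform on $\mathcal E$. The new vector $x'$ has independent coordinates and mean $o/2$. Put
$$\Delta=x'-M_ex-\mathbf 1_{\{e=\#\}}\,bv .$$
The signal is $(e',\zeta)$, where $\zeta$ is one of the $2\ell$ signed coordinate vectors, drawn with probability
$$\frac{1+\delta\langle\zeta,\Delta\rangle}{2\ell}.$$
The rational $\delta>0$ is chosen small enough that all these probabilities are positive.

All state transitions are positive, so Assumption A holds. Assumption B holds with $L=1$ and one cell for each letter.

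(ii) *No word satisfies (5.7).* Put $v_{t+1}=v$ if $e_t=\#$, and $v_{t+1}=M_{e_t}v_t$ otherwise. For $b=\pm1$, let $\gamma_b$ always play $b$, and draw $o_t$ afresh with independent coordinates and mean $2bv_{t+1}\in[-1,1]^\ell$.

Given the letters, the vectors $\tilde x_t=x_t-bv_t$, $t\ge1$, are independent and centered. Their covariances do not depend on $b$. Moreover $\Delta_t=\tilde x_{t+1}-M_{e_t}\tilde x_t$, where the last term is zero at $t=0$. The conditional probability of a sequence $\zeta_0,\dots,\zeta_{n-1}$ is
$$E\prod_{t<n}\frac{1+\delta\langle\zeta_t,\Delta_t\rangle}{2\ell}.$$
The product has degree at most two in each $\tilde x_t$, so this probability does not depend on $b$.

P1's actions do not affect the signals. Hence, for every $\sigma$, the record has the same law under $\gamma_1$ and $\gamma_{-1}$. It follows that
$$E_{\sigma,\gamma_1}\bar\alpha_n-E_{\sigma,\gamma_{-1}}\bar\alpha_n=\frac1n\sum_{t<n}P(e_t=\#)\ge\frac12 .$$
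The equal mixture of $\gamma_1$ and $\gamma_{-1}$ gives case (b).

(iii) *Some word satisfies (5.7).* We verify (3.6) for the cell frame, with $n=1$. Take any stationary mask. If its initial letter is not $\#$, the first payoff is zero.

Otherwise let $\beta_a$ be the mean of $b_0$ under $\tau_a$. Fix two indices $a,a'$, let P1 play a constant action, and condition on arbitrary letters $e_1,\dots,e_k\in\mathcal E$. Future letters are independent of the past, so for $t\le k$ the conditional mean of $\zeta_t$ is $\delta/\ell$ times that of $\Delta_t$. By (3.5), the latter is therefore the same under $\tau_a$ and $\tau_{a'}$.

Let $D_t$ be the difference between the conditional means of $x_t$ under the two scenarios. We obtain
$$D_1=(\beta_a-\beta_{a'})v,\qquad D_{t+1}=M_{e_t}D_t\quad(1\le t\le k).$$
The coordinates of $D_{k+1}$ lie in $[-2,2]$, while the orbit of $v$ is unbounded. Hence $\beta_a=\beta_{a'}$.

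P1 chooses $i_0$ with this common mean, which gives $R_1(\sigma,\tau_a)=0$ for all $a$. By Theorem 2, $\{0\}$ is approachable.

An algorithm distinguishing (a) from (b) would therefore decide (5.7). □

## 6. Concluding Remarks

Assumption A cannot simply be dropped from Theorem 1(b). Suppose the first transition leads with equal probabilities to two observed absorbing states, with payoffs $1$ and $-1$. Then $\{-1,1\}$ is approachable. But $u(\delta_1)=u(\delta_{-1})=1$ for every frame, so (3.3) fails at $f=0$. We have not characterized non-convex sets without Assumptions A and B.

The convergence proved here is uniform over the opponent's strategies, but we give no explicit rate. In fact no total computable function of the data bounds $t_0$ in all approachable instances of Theorem 3. Such a bound for $\varepsilon=1/10$ would give a horizon $n$ with $\min_\sigma\max_\gamma E|\bar\alpha_n|\le1/5$ in case (a). Solving that finite game would separate the two cases.

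Finally, the alternative "approachable or excludable" for convex sets in [SS18] already fails with one state and partial monitoring [PE15]. Theorem 2(b) gives a substitute valid in every finite model: if a closed convex set is not approachable, one strategy of P2 prevents almost sure convergence against every strategy of P1.
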